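# A Critical Battery Size and Sharp Converse Bounds for the Binary Two-Hop Channel With an Energy Harvesting Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay stores at most $U$ energy units, gains one unit from each received "1", and spends $m$ units on each transmitted "1". Abdollahi Bafghi, Mirmohseni and Aref gave achievable rates for this two-hop channel and asked for upper bounds. For noiseless hops and large $m$, we find a critical battery size $U^*=(\pi m^2/\ln m)^{2/3}$. Up to $(1-o(1))U^*$, the capacity is exactly the entropy of a token-bucket constraint. Beyond $(1+o(1))U^*$ it is strictly smaller, and we find the leading term of the deficit. For a noiseless first hop and all $U\ge m\ge2$, we decide when their superposition rate is optimal, and show that the supremum of the ratio of capacity to that rate is $1.8848\ldots$. For a weakly noisy symmetric first hop and a noiseless second hop, an explicit fraction of their noise penalty is unavoidable. This fraction is exact when the battery overflows often enough.

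## I. Introduction

A relay powered by its received signal makes two demands on the transmitter. Energy is best delivered by a constant signal, while information requires a varying one. With a finite battery, however, some energy is lost to overflow in any case. The transmitter could withhold that energy, and carry its message in the times at which it does so. This paper determines how far that idea goes.

For point-to-point channels, Tutuncuoglu et al. expressed the unit-battery capacity through a timing channel [3], and Shemuel et al. computed it by convex programs [4]. Mao and Hassibi bounded the capacity of general discrete energy harvesting channels [5]. A constant energy supply leads to a token-bucket constraint. Its information content was studied by Shah and Karandikar for packets [6], and by Jog and Anantharam for Gaussian channels [7]. In these works the energy supply carries no message.

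Popovski et al. bounded the rates of a two-way system in which it does [8]. Fouladgar and Simeone solved the two-hop problem with unlimited storage [9]. For noiseless binary hops, their formula gives $h(1/(m+1))$. A relay that knew the message and received only ones would achieve $h(1/m)$. Thus, with unlimited storage, carrying the message over the first hop costs about $(\ln m)/m^2$, the value of one energy unit per transmitted "1".

Abdollahi Bafghi, Mirmohseni and Aref introduced the finite-battery model [1], [2]. For a noiseless first hop, they achieved a single-letter rate $R_0$ by state-dependent superposition coding. For a noisy first hop, their rates contain the penalty $H(Y_2|X_1)$. They left upper bounds open, and we know of no earlier determination of the capacity of this model. Our results are the following.

- **Noiseless first hop.** We have $C=R_0$ if and only if the second hop is noiseless and an explicit inequality holds (Theorem 1). Moreover, $C\le1.8849R_0$, and we find the best constant (Theorem 2).
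- **Noiseless hops, large $m$.** The first hop costs exactly nothing up to a battery size asymptotic to $U^*$. Beyond it, the cost is the fraction $(1-(U^*/U)^{3/2})^2+o(1)$ of the cost with unlimited storage. The rate $R_0$ ceases to be optimal earlier, near $U^*/(\log_2m)^{1/3}$ (Theorem 3).
- **Weak symmetric noise in the first hop only.** The penalty cannot be reduced below $(a-o(1))H(Y_2|X_1)$, for an explicit $a\in(0,h(1/m))$. Under an overflow condition, this bound is attained (Theorem 4).

Section II gives the model and basic tools. Sections III–V prove the three groups of results, Section VI gives numerical values, and Section VII concludes. The lemmas are proved in the appendices.

**Notation.** Rates are in nats. We write $[i:j]=\{i,\dots,j\}$, $x_+=\max\{x,0\}$, $\ell(p)=-p\ln p$ and $h(p)=\ell(p)+\ell(1-p)$. Relative entropy is denoted by $D$.

## II. System Model

We use the model of [1], with integers $U\ge m\ge2$. The first hop maps $X_1$ to $Y_2$, and the second maps $X_2$ to $Y_3$. Both are binary and memoryless. The relay input $X_{2,i}$ is a function of $Y_2^{i-1}$, and the battery level obeys
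$$B_{i+1}=\min\{B_i+Y_{2,i}-mX_{2,i},\,U\}.$$
A *pulse* $X_{2,i}=1$ is feasible only if $B_i\ge m$. A feasible relay word stays feasible if the initial level is raised or a received 0 is changed to 1. The capacity $C$ is defined with vanishing average error probability. Our results hold for every initial level.

Let $q_1=p(y_3=0|x_2=0)$ and $q_2=p(y_3=1|x_2=1)$. As in [1], we assume $q_1+q_2\ne1$. The second hop is *noiseless* if $Y_3$ determines $X_2$. Let $\mathcal I(p)=I(X_2;Y_3)$ when $P(X_2=1)=p$.

**The superposition rate.** Let $\mathcal N$ be the set of laws $\nu$ of feasible triples $(B,X_1,X_2)$ such that $B'=\min\{B+X_1-mX_2,U\}$ has the same law as $B$. The rate of [1, Theorem 1] is
$$R_0=\max_{\nu\in\mathcal N}\min\{F_1,F_2\},\qquad F_1=H(X_1|X_2,B),\quad F_2=I(X_2;Y_3|B).$$
Both functions are concave and continuous in $\nu$. Hence the restriction to full support in [1] does not change the supremum.

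**The token-bucket graph.** Suppose the relay receives only ones. Its feasible words then label the paths of a graph on $[1:U]$ with the following edges:

- $s\to s+1$, labelled 0, for $s<U$;
- $s\to s-m+1$, labelled 1, for $s\ge m$;
- a loop at $U$, labelled 0, which we call an *overflow*.

Give the loop weight $z>0$ and the other edges weight 1. Let $\lambda(z)$ be the Perron eigenvalue. Let $A_n$ be the adjacency matrix of the corresponding loopless graph on $[1:n]$, with spectral radius $\rho_n$. Define polynomials by
$$P_n(y)=yP_{n-1}(y)-P_{n-m}(y),\qquad P_0=1,\qquad P_n=0\ \ (n<0).$$

**Lemma 1.** The characteristic polynomial of $A_n$ is $P_n$. For $y>\rho_n$, the last column of $(yI-A_n)^{-1}$ is $(P_0,\dots,P_{n-1})^{\mathsf T}/P_n$. The number $\lambda(z)$ is the largest real root of $P_U-zP_{U-1}$, with positive right eigenvector $r_s=P_{s-1}(\lambda(z))$.

Put $r_0=1/\lambda(z)$. The ratios $r_{s+1}/r_s$, $0\le s<U$, are nonincreasing and lie in $(z,\lambda(z)]$. If $z\le(m-1)^{1/m}$, then $\lambda(z)<\lambda_\infty:=e^{h(1/m)}$.

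*Proof:* See Appendix A. ∎

Let $\mathcal M_z$ be the associated Shannon–Parry Markov chain [10], extended by the move $0\to1$. A path of length $n$ from $s$ to $s'$ with $L$ overflows has probability
$$z^L\lambda(z)^{-n}r_{s'}/r_s. \tag{1}$$
Write $p_z(\cdot|s)$ for the law of its label in state $s$. Its overflow frequency is $\omega(z)=d\ln\lambda(z)/d\ln z$, and its entropy rate is $\ln\lambda(z)-\omega(z)\ln z$. The function $\ln\lambda(z)$ is convex in $\ln z$. We abbreviate
$$\lambda=\lambda(1),\qquad \omega=\omega(1)=\frac{P_{U-1}(\lambda)}{\lambda\,(P_U'(\lambda)-P_{U-1}'(\lambda))}.$$

For $\nu\in\mathcal N$, let $B^+=\min\{B+1-mX_2,U\}$. Evaluate $-E\ln p_z(X_2|B)$ by (1), and use $E\ln r_B=E\ln r_{B'}$. For $z\ge1$ this gives
$$H(X_2|B)+\sum_s\nu(s)D\big(\nu_{X_2|s}\,\|\,p_z(\cdot|s)\big)+E\ln\frac{r_{B^+}}{r_{B'}}\le\ln\lambda(z), \tag{2}$$
with equality at $z=1$. All three terms on the left are nonnegative.

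The next two lemmas assume a noiseless first hop. The first is decode-and-forward [11] applied to relay code functions, as in Kramer's networks with in-block memory [12].

**Lemma 2.** For every law on pairs $(X_1^n,X_2^n)$ that are feasible from a full battery,
$$(n+U)\,C\ge\min\Big\{\sum_{i=1}^nH(X_{1,i}|X_1^{i-1},X_2^i),\ I(X_2^n;Y_3^n)\Big\}.$$
The sum is at least $H(X_1^n|X_2^n)$. Also, $C\ge R_0$.

*Proof:* See Appendix B. ∎

**Lemma 3.** There are $\zeta,p\in[0,1]$ with $mp\le1-\zeta$ such that, for all $z\ge1$,
$$C\le\min\{h(\zeta),\ \mathcal I(p),\ \ln\lambda(z)-\zeta\ln z\}.$$
In particular, $C\le\ln\lambda<\ln2$ and $C\le h(1/(m+1))$.

*Proof:* See Appendix C. ∎

## III. Two-Hop Channel With Finite Battery: Noiseless First Hop

### A. Main results

**Theorem 1.** Let the first hop be noiseless. Then $C=R_0$ if and only if the second hop is noiseless and
$$\omega\ln2\ge\ln\lambda. \tag{3}$$
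In that case $C=\ln\lambda$.

*Proof:*

*Sufficiency.* Let the second hop be noiseless. For $z=1$, the sequence $r_s$ is strictly increasing. So by (2), $F_2=\ln\lambda$ exactly when the relay follows $\mathcal M_1$ and the transmitter sends zeros only at overflows. The largest $F_1$ among such laws is $\omega\ln2$. Hence $R_0=\ln\lambda$ if and only if (3) holds, and then $C=R_0$ by Lemma 3.

*A criterion for strict improvement.* Let $\nu$ attain $R_0$, run the stationary chain that it defines, and put $p(s)=\nu(X_2=1|B=s)$. Suppose that

$(*)$ for some $k,s,y^k$, the variable $p(B_{k+1})$ is nonconstant on the event $\{B_1=s,\ Y_3^k=y^k\}$, which has positive probability.

Since $q_1+q_2\ne1$, strict concavity of entropy gives
$$\eta:=H(Y_{3,k+1}|B_1,Y_3^k)-H(Y_{3,k+1}|B_{k+1})>0.$$
Condition the $i$-th term in the chain rule for $H(Y_3^n)$ on $B_{i-k}$, as in Birch's bound [13]. This yields $I(X_2^n;Y_3^n)\ge n(F_2+\eta)-O(1)$.

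Now append $\lfloor\theta n\rfloor$ slots in which the relay is silent and the transmitter sends fair bits. Lemma 2 gives
$$C\ge\frac{\min\{F_1+\theta\ln2,\ F_2+\eta\}}{1+\theta}.$$
This exceeds $R_0$ for small $\theta>0$, because $R_0<\ln2$. It remains to verify $(*)$ in two cases.

*Noisy second hop.* As $R_0>0$, some recurrent state $s$ has $0<p(s)<1$. The battery rises only in unit steps. So the communicating class of $s$ is an interval $[u:v]$, and each move $j\to j+1$ within it has positive probability. Thus $p(j)<1$ for $j<v$. Also $p(u)=0$, since a pulse lowers the level.

If $d$ is the period, the cyclic classes are the residues modulo $d$. One of them contains two states with different values of $p$:

- If $d=1$, take $u$ and $s$.
- If $d>1$, there are no self-transitions, so $p(v)=1$. The state $s$ has two distinct successors, which are congruent modulo $d$. Hence $v-d\ge u$, and we take $v$ and $v-d$.

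For some $k$, both states are reachable from $s$ in exactly $k$ steps. Since the hop is noisy, some output $y^*$ is possible under both inputs. The word $y^k=(y^*,\dots,y^*)$ gives $(*)$.

*Noiseless second hop, with (3) false.* Here $R_0<\ln\lambda$. By the minimax theorem, there is $\mu\in[0,1]$ such that $R_0=\max_{\mathcal N}[\mu F_1+(1-\mu)F_2]$, and $\nu$ attains this maximum. Since $\max F_1=\ln2$ and $\max F_2=\ln\lambda$, we have $0<\mu<1$.

Suppose that $\nu(s)>0$ but some feasible triple $(s,x_1,x_2)$ has mass zero. Mix $\nu$ with a fraction $\theta$ of a full-support member of $\mathcal N$. Each of $F_1,F_2$ is a sum, over the conditioning values, of nonnegative concave terms. Every term therefore loses at most $O(\theta)$, while one gains order $\theta\ln(1/\theta)$. This contradicts optimality.

All levels communicate under feasible moves, so $\nu$ has full support. Given $B_1=0$ and $X_2^m=(0,\dots,0)$, the level $B_{m+1}$ can then be either 0 or $m$. Since $p(0)=0<p(m)$, $(*)$ holds. ∎

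We next find the largest possible improvement. Define $w_m>e$ by $w_m(\ln w_m-1)=m-1$, and put $\gamma_m=w_m(\ln m)/m$. Differentiation gives
$$\max_{0\le q\le1}\frac{\ell(q)}{1+(m-1)q}=\frac1{w_m},\qquad\text{attained at }q=\frac1{w_m}. \tag{4}$$

**Theorem 2.** Let the first hop be noiseless. The supremum of $C/R_0$ over all $U\ge m\ge2$ and all $q_1+q_2\ne1$ is $\gamma_{12}=1.8848\ldots$.

*Proof:* We use an extremal property of very noisy Z-channels. These channels are also extremal in the work of Majani and Rumsey on uniform inputs [14].

**Lemma 4.** On $(0,1)$, $\mathcal I(p)/\ell(p)$ is nondecreasing and $\mathcal I(p)/\ell(1-p)$ is nonincreasing.

*Proof:* See Appendix D. ∎

*Upper bound.* Let the relay pulse only at level $U$, and there with probability $q$. Let the transmitter send fair bits at overflows and ones elsewhere. This gives
$$R_0\ge\frac{\min\{\mathcal I(q),\ (1-q)\ln2\}}{1+(m-1)q}. \tag{5}$$
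Take $p\le1/m$ from Lemma 3, so that $C\le\min\{\mathcal I(p),h(1/(m+1))\}$.

For $m\ge7$ we have $5<w_m\le m$, and we choose $q=1/w_m$. Then $\mathcal I(q)\le h(1/5)<(1-q)\ln2$. Lemma 4 gives $\mathcal I(p)\le\mathcal I(q)\ell(1/m)/\ell(q)$. By (4) and (5), $C/R_0\le\gamma_m$.

For $m\in\{4,5,6\}$, choose $q=p$. Then
$$\frac C{R_0}\le\max\Big\{\frac{11}6,\ \frac{7h(1/5)}{3\ln2}\Big\}<1.84.$$

For $m\in\{2,3\}$, choose $q=\min\{p,1/(m+1)\}$. The second part of Lemma 4 gives
$$\frac C{R_0}\le\max\Big\{\frac{2m}{m+1}\cdot\frac{\ell(1-1/m)}{\ell(m/(m+1))},\ \frac{2h(1/3)}{\ln2}\Big\}<1.88.$$

Regard $m$ as real and put $w=w_m$. The derivative of $\gamma_m$ has the sign of
$$\frac{\ln w}{w-1}-\ln\Big(\ln w-1+\frac1w\Big),$$
which decreases in $w$. So $\gamma_m$ is unimodal. The values $\gamma_{11}\approx1.88432$, $\gamma_{12}\approx1.88483$ and $\gamma_{13}\approx1.88425$ locate its maximum over the integers.

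*Sharpness.* Take $U=m$, $q_1=1$ and $q_2=\delta\to0$. Then $\mathcal I(q)=\delta\ell(q)+O(\delta^2)$, uniformly in $q$. Only level $m$ can pulse, and each pulse forces at least $m-1$ slots at lower levels. Hence $\nu(m)\le1/(1+(m-1)q)$, where $q$ is the pulse probability at level $m$. By (4), $R_0\le\delta/w_m+O(\delta^2)$.

In Lemma 2, take $n=Km+1$. Let the relay pulse at $J,J+m,\dots,J+(K-1)m$, with $J$ uniform on $[1:m]$. The transmitter sends $Km$ ones followed by a fair bit. Any received pulse reveals $J$, so $I(X_2^n;Y_3^n)=(1-(1-\delta)^K)\ln m$. Letting $\delta\to0$ and then $K\to\infty$ gives $\liminf C/R_0\ge\gamma_m$. Take $m=12$. ∎

## IV. Two-Hop Channel With Finite Battery: No Noise in Either Hop

Here $\ln\lambda$ is the capacity that the relay would have if it knew the message and received only ones. So $\ln\lambda-C$ is the cost of carrying the message over the first hop.

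At rate $\ln\lambda$, superposition coding can place zeros only at overflows, and each overflow is worth one bit. Our transmitter places the zeros long before the overflows that repay them. Near the critical size, each overflow is then worth about $\log_2m$ bits.

### A. Main result

Define
$$U^*=\Big(\frac{\pi m^2}{\ln m}\Big)^{2/3},\qquad U^\circ=\frac{U^*}{(\log_2m)^{1/3}}.$$

**Theorem 3.** Let both hops be noiseless, and fix $\delta\in(0,1)$.

(a) For all sufficiently large $m$, we have $C=\ln\lambda$ if $m\le U\le(1-\delta)U^*$, and $C<\ln\lambda$ if $U\ge(1+\delta)U^*$.

(b) As $m\to\infty$, uniformly in $U\ge m$,
$$C=\ln\lambda-\frac{\ln m}{m^2}\left[\Big(1-(U^*/U)^{3/2}\Big)_+^2+o(1)\right].$$

(c) For all sufficiently large $m$, we have $R_0=C$ if $m\le U\le(1-\delta)U^\circ$, and $R_0<C$ if $U\ge(1+\delta)U^\circ$. If $m\to\infty$ and $U/U^\circ\to\infty$, then
$$R_0=\ln\lambda-(1+o(1))\frac{\ln m}{m^2}.$$

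Thus for $U^\circ\ll U\le(1-\delta)U^*$, superposition coding pays the full cost of the unlimited-storage problem, while an optimal code pays nothing.

*Proof:* Put
$$\alpha=\frac{\ln m}m,\qquad\beta=\Big(\frac{U^*}U\Big)^3=\frac{\pi^2m^2}{\alpha^2U^3}.$$
It suffices to prove the assertions along sequences with $m\to\infty$, and we may pass to subsequences. So we assume that either $U<m^{5/4}$ throughout, or $U\ge m^{5/4}$ throughout and $\beta\to b\in[0,\infty]$.

**Lemma 5.** For all $U\ge m\ge2$,
$$\frac1\omega\le\lambda+\frac{e^2U^3(\lambda-1)^2}{m-1}.$$

*Proof:* See Appendix E. ∎

If $U<m^{5/4}$, this gives $1/\omega=O(m^{3/4}\ln^2m)$, because $\ln\lambda=O(\alpha)$. Then $\omega/\ln\lambda\to\infty$, and Theorem 1 gives $C=R_0=\ln\lambda$. From now on, $U\ge m^{5/4}$.

**Lemma 6.** Let $m\to\infty$ with $U\ge m^{5/4}$. Fix $t\in(-1,1)$ and put $z=e^{t\alpha}$. Then $\ln\lambda(z)=(1+o(1))\alpha$, and
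$$\ln\frac{\lambda(z)}\lambda=\frac{\alpha\beta}m\Big(\frac t{1-t}+o(1)\Big),\qquad\omega(z)=\frac{(1+o(1))\beta}{m(1-t)^2}, \tag{6}$$
$$\ln\big(\lambda(z)/\rho_{U-2m-1}\big)=O(m^2/U^3). \tag{7}$$
For fixed $K$, uniformly in $s$ with $x=\alpha(U-s)\in[0,K]$,
$$p_z(1|s)=\frac{(1+o(1))\alpha}{x+1/(1-t)}. \tag{8}$$

*Proof:* See Appendix F. ∎

By (6), $\omega\ln2/\ln\lambda=(1+o(1))(U^\circ/U)^3$. With Theorem 1, this proves the first assertion of (c).

*A first lower bound.* Fix $\eta>0$ and let $\theta=(1+\eta)/m$. In each slot, with probability $\theta$, both nodes send 0. Otherwise the transmitter sends 1 and the relay makes a step of $\mathcal M_1$.

Conditioning on $X_1$ gives $F_2\ge(1-\theta)\ln\lambda$. By Lemma 1, $P(X_2=0|B)\ge1/\lambda$. So the terms of $F_1$ with $x_1=0$ sum to at least $\theta\ln(1/(\lambda\theta))=(1+\eta+o(1))\alpha$, which exceeds $\ln\lambda$. Since $\eta$ is arbitrary,
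$$C\ge R_0\ge\ln\lambda-(1+o(1))\alpha/m. \tag{9}$$

*Converse.* In Lemma 3, (9) forces $h(\zeta)\ge(1-o(1))\alpha$, so $\zeta\ge(1-o(1))/m$. If $b<1$, then (6) gives, for each fixed $t\in(0,1)$,
$$C\le\ln\lambda-\frac\alpha m\Big(t-\frac{bt}{1-t}-o(1)\Big).$$
The supremum of $t-bt/(1-t)$ is $(1-\sqrt b)^2$. Together with $C\le\ln\lambda$, this proves the upper bounds in (a) and (b). For $b=0$, (9) matches it. We now construct a scheme for $b>0$.

*Codebook distribution.* Fix $t\in[0,1)$ and $z=e^{t\alpha}$.

**Relay:** Draw $X_2^n$ from $\mathcal M_z$ started at $U$. After its initial overflows, the path splits into i.i.d. cycles. A cycle consists of an *excursion*, from a pulse at $U$ to the next arrival at $U$, followed by $N\ge0$ overflows. The number $N$ is independent of the excursion, and $P(N\ge j)=(z/\lambda(z))^j$. The mean cycle length is $EN/\omega(z)$.

The *tail* of an excursion is its longest final stretch of slots that begin in states above $2m$. Let $\tau$ be its length.

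**Transmitter:** In each completed cycle, choose $\min\{N,m,\tau\}$ slots of the tail uniformly at random and send 0 there. Send 1 everywhere else.

During the tail, the true battery level is at most $m$ below the state of the chain, so every pulse is affordable. The next $N$ slots restore the missing energy. Hence the pair is feasible.

*Analysis of the rate.* The scheme works because tails are long.

**Lemma 7.** Under the assumptions of Lemma 6, $P(\tau\ge T)\to1$ for $T=U^3/(m^2\ln m)$.

*Proof:* See Appendix G. ∎

We have $E\min\{N,m\}/EN=1-(z/\lambda(z))^m\to1$. Also, $\ln\binom\tau k\ge k\ln(T/m)$ when $\tau\ge T\ge m\ge k$. The renewal-reward theorem therefore gives
$$\lim_{n\to\infty}\frac1nH(X_1^n|X_2^n)\ge(1-o(1))\,\omega(z)\ln\frac Tm. \tag{10}$$
For finite $b>0$, we have $\ln(T/m)=(1+o(1))\ln m$, so the right side is $(b/(1-t)^2+o(1))\alpha$. For $b=\infty$, its ratio to $\alpha$ diverges, since $T/m\ge m^{3/4}/\ln m$.

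If $b>1$, take $t=0$. For large $m$, the rate (10) exceeds the entropy rate $\ln\lambda$ of $X_2$. Lemma 2 gives $C=\ln\lambda$ exactly, which proves (a).

If $0<b\le1$, take $t\in(1-\sqrt b,1)$. Again (10) exceeds the entropy rate of $X_2$, so by (6),
$$C\ge\ln\lambda(z)-\omega(z)\ln z=\ln\lambda-\frac\alpha m\Big(\frac{bt^2}{(1-t)^2}+o(1)\Big).$$
Letting $t\downarrow1-\sqrt b$ proves (b).

*The loss of superposition coding.* Suppose that $U/U^\circ\to\infty$, that is, $\beta=o(\ln m)$. Let $\nu$ attain $R_0$, and fix $K$. By (6) and (9), the divergence terms in (2) for $z=1$ and $z=e^{\alpha/2}$ add up to
$$O\big((1+\beta)\alpha/m\big)=o(\alpha^2).$$

Relative entropy dominates squared Hellinger distance. So in each state $s\ge U-K/\alpha$, the two divergences add up to at least
$$\tfrac12\Big(\sqrt{p_1(1|s)}-\sqrt{p_{e^{\alpha/2}}(1|s)}\Big)^2\ge c_K\alpha$$
for some $c_K>0$, by (8). These states therefore have total mass $o(\alpha)$.

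Let $\zeta'=\nu(X_1=0,\ B<U-K/\alpha)$. Then $F_1\le h(\zeta')+o(\alpha)$, and (9) forces $\zeta'\ge(1-o(1))/m$. For $z=1$ we have $r_{s+1}/r_s=\lambda\,p_1(0|s)$. By (8) and the monotonicity in Lemma 1, each zero counted in $\zeta'$ has
$$\ln(r_{B^+}/r_{B'})\ge\Big(\frac K{K+1}-o(1)\Big)\alpha.$$
Now (2) gives $R_0\le\ln\lambda-(K/(K+1)-o(1))\alpha/m$. Since $K$ is arbitrary, this and (9) complete (c). ∎

## V. Two-Hop Channel With Finite Battery: Weak Noise in the First Hop

Let the first hop be binary symmetric with crossover probability $\varepsilon$, and let the second hop be noiseless. Denote the capacity by $C_\varepsilon$.

### A. Related work

For this channel, the rates of [1, Theorems 2 and 3] are at most $\ln\lambda-h(\varepsilon)$. The penalty $h(\varepsilon)=H(Y_2|X_1)$ arises because the receiver searches over all typical first-hop noise sequences. Han and Marcus studied losses of order $\varepsilon\ln(1/\varepsilon)$ when a constrained word is itself corrupted [15]. Here the noise acts on the energy supply, and only some of the lost units matter.

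### B. Main result

Let $\sigma$ be the stationary law of $\mathcal M_1$. With $r$ taken at $z=1$, define
$$a=\sum_{s=1}^U\big(\sigma_s-\omega\mathbf 1\{s=U\}\big)\Big(1-\frac{r_{s-1}}{r_s}\Big).$$
Lemma 1 gives $0<a<1-1/\lambda<h(1/m)$.

**Theorem 4.** For fixed $U\ge m\ge2$, as $\varepsilon\to0$,
$$C_\varepsilon\le\ln\lambda-(a-o(1))\,h(\varepsilon).$$
If also $\omega\ln2>\lambda\ln\lambda$, then $C_\varepsilon=\ln\lambda-(a+o(1))\,h(\varepsilon)$.

By Lemmas 5 and 6, the extra condition holds for $U\le(1-\delta)U^\circ$ when $m$ is large.

*Proof:* Take a relay word that is feasible from level $s$ when only ones are received. Call slot $i$ *critical from level $s$* if the word becomes infeasible when the $i$-th received symbol is changed to 0. For a finite word $v$, let $k(v)$ be the number of slots that are critical from level $U$.

**Lemma 8.** Let $W_1,W_2,\dots$ be the labels of $\mathcal M_1$ started at $s\in[0:U]$. The expected number of slots $i\le n$ that are critical from level $s$ for this infinite word is $an+o(n)$. Also, $Ek(W^n)=an+o(n)$.

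*Proof:* See Appendix H. ∎

*Converse.* We need only consider achievable rates $R>\ln\lambda-h(\varepsilon)$. Let $M$ be the message and $Z^n$ the first-hop noise. By Fano's inequality,
$$nR\le H(X_2^n)-H(X_2^n|M)+o(n),\qquad H(X_2^n)\le n\ln\lambda+O(1). \tag{11}$$
Fix $\eta>0$. By Lemma 8, choose $L$ such that $Ek(W^L)\ge(a-\eta)L$ for every starting state. After padding, split $X_2^n$ into words $V_1,\dots,V_{n/L}$ of length $L$.

By (1) and (11), the divergence of the law of $X_2^n$ from $\mathcal M_1$ started at $U$ is at most $nh(\varepsilon)$ for large $n$. The chain rule and the inequalities of Pinsker and Jensen show that the average of $Ek(V_j)$ over $j$ is at least
$$(a-\eta)L-L\sqrt{Lh(\varepsilon)}.$$

Given $(M,Z^{(j-1)L})$, let $v_j^*$ be the word that the relay sends if window $j$ has no errors. A critical slot of $v_j^*$ must carry a transmitted 1, and an error there makes $v_j^*$ infeasible. Hence
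$$1-(1-\varepsilon)^{k(v_j^*)}\le P\big(V_j\ne v_j^*\mid M,Z^{(j-1)L}\big)\le L\varepsilon.$$
As $\varepsilon\to0$ with $L$ fixed, it follows that
$$H(V_j|M,Z^{(j-1)L})\ge\big(Ek(v_j^*)-o(1)\big)h(\varepsilon),\qquad Ek(v_j^*)\ge Ek(V_j)-L^2\varepsilon.$$
The $o(1)$ is uniform over codes and windows.

The words $V^{j-1}$ are functions of $(M,Z^{(j-1)L})$. Summing over $j$ therefore gives $H(X_2^n|M)\ge n(a-\eta-o(1))h(\varepsilon)$. Substitution in (11) proves the upper bound.

*Achievability.* Use blocks of length $n=\lceil1/(\varepsilon\sqrt{\ln(1/\varepsilon)})\rceil$. Then $n\varepsilon\to0$ and $1/n=o(h(\varepsilon))$.

**Relay:** Draw an intended word $W^n$ from $\mathcal M_1$ started at 0. The relay treats its battery as empty at the start of the block. It sends $W^n$, but skips any pulse that it cannot afford. Successive blocks then form a memoryless relay channel with inputs $X_1^n$ and $W^n$.

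**Transmitter:** Send a fair bit at each overflow of $W^n$ that directly follows another overflow. Send 1 elsewhere.

The fair bits have frequency $\omega/\lambda$. So for small $\varepsilon$,
$$I(X_1^n;Y_2^n|W^n)=n\big(\omega/\lambda+o(1)\big)\ln2>n\ln\lambda.$$

Let $J$ be the number of skipped pulses. Define the deficit as the positive part of the state of the chain minus the battery level used by the relay. It can grow only at an error, and then by at most one. A skip requires a positive deficit and cancels at least one unit of it. So $J$ is at most the number of errors.

If there is exactly one error, any deficit is repaired by the next overflow, which carries a 1. A skip then occurs only if the error hits a critical slot. By Lemma 8,
$$EJ\le\varepsilon(an+o(n))+(n\varepsilon)^2=(a+o(1))n\varepsilon.$$
Consequently,
$$I(X_1^n,W^n;X_2^n)\ge H(W^n)-nh(EJ/n)\ge n\big[\ln\lambda-(a+o(1))h(\varepsilon)\big].$$
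The decode-and-forward bound (12) of Appendix B completes the proof. ∎

## VI. Numerical Results

For $U=m$, the quantities above reduce to
$$\lambda^m=\lambda^{m-1}+1,\qquad\omega=\frac1{1+m(\lambda-1)},\qquad a=(1-\omega)\Big(1-\frac1\lambda\Big).$$

| $m=U$ | $\ln\lambda$ | $\omega\ln2$ | $\lambda\ln\lambda$ | $a$ | $C=R_0$ for noiseless hops |
|---|---|---|---|---|---|
| 2 | 0.481 | 0.310 | 0.779 | 0.211 | no |
| 5 | 0.281 | 0.264 | 0.373 | 0.152 | no |
| 6 | 0.251 | 0.256 | 0.322 | 0.140 | yes |
| 10 | 0.180 | 0.233 | 0.216 | 0.109 | yes |

The last row also satisfies the condition of Theorem 4. There, as $\varepsilon\to0$, the penalty of [1] can be cut to about 11% of its value and no further.

## VII. Discussions and Conclusions

With a noiseless first hop, the superposition rate of [1] is optimal exactly when the second hop is noiseless and (3) holds. It can never be improved by a factor above $\gamma_{12}$. With noiseless hops and large energy loss, overflow pays for the whole first-hop message up to a battery size asymptotic to $U^*$. Two questions remain open.

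**Fixed energy loss:** Theorem 3 is asymptotic in $m$. It does not give the capacity for a specified small $m$ when (3) fails.

**Noise with a larger battery:** The upper bound of Theorem 4 holds for every $U$, but we have matched it only when $\omega\ln2>\lambda\ln\lambda$.

## Appendix A

The simple cycles of the loopless graph are exactly the sets of $m$ consecutive vertices. Expand the determinant over families of disjoint cycles, and separate the families that use the top vertex. This gives the recursion for $P_n$, and gives $P_U-zP_{U-1}$ when the loop is present.

The recursion also says that
$$(yI-A_n)(P_0,\dots,P_{n-1})^{\mathsf T}=(0,\dots,0,P_n)^{\mathsf T}.$$
This yields the last column of the inverse, and the eigenvector. The eigenvector is positive because $\lambda(z)>\rho_n$ for $n\le U$.

At $y=\lambda(z)$, we have
$$\frac{P_{n-1}}{P_n}=\sum_{j\ge0}y^{-j-1}(A_n^j)_{nn}.$$
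The right side counts closed walks at the top vertex, so it is nondecreasing in $n$. It increases strictly from $n=U-1$ to $n=U$, because $A_U$ is irreducible. Since $P_1/P_0=y$ and $P_U/P_{U-1}=z$, the claim on ratios follows.

Finally, let $\xi_0=(m-1)^{1/m}$, so that $\xi_0+\xi_0^{1-m}=\lambda_\infty$. For $z\le\xi_0$, the weighted adjacency matrix maps the vector $(\xi_0^s)$ to a vector at most $\lambda_\infty(\xi_0^s)$. The inequality is strict at $s=1$. Irreducibility gives $\lambda(z)<\lambda_\infty$.

## Appendix B

Consider a discrete memoryless relay channel with transmitter input $X$, relay input $W$, relay observation $Y_2$ and receiver observation $Y_3$. For every joint law of $(X,W)$, its capacity is at least [11]
$$\min\{I(X;Y_2|W),\ I(X,W;Y_3)\}. \tag{12}$$

Let one use of such a channel consist of $U$ charging slots followed by $n$ coding slots. The transmitter input is $X_1^n$. The relay input $W$ is a table assigning a feasible next symbol to each history $(x_1^{i-1},x_2^{i-1})$.

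Draw the entries of $W$ independently from the given conditional laws $p(x_{2,i}|x_1^{i-1},x_2^{i-1})$, using 0 for histories of probability zero. Given $W$, draw the $X_{1,i}$ successively from $p(x_{1,i}|x_1^{i-1},x_2^i)$. Then $(X_1^n,X_2^n)$ has the given law, and
$$H(X_1^n|W)=\sum_iH(X_{1,i}|X_1^{i-1},X_2^i),\qquad I(X_1^n,W;Y_3^n)=I(X_2^n;Y_3^n).$$
So (12) gives the bound. Conditioning each term of the sum on $X_2^n$ gives the second claim.

For the stationary chain of any $\nu\in\mathcal N$, conditioning on $B_i$ shows that the two quantities are at least $nF_1$ and $nF_2$. Hence $C\ge R_0$.

## Appendix C

Take codes with rates tending to $C$ and error probabilities tending to zero. Along a subsequence, the expected fractions of transmitter zeros and of pulses converge to some $\zeta$ and $p$. Conservation of energy gives $mp\le1-\zeta$. Fano's inequality and concavity give $C\le h(\zeta)$ and $C\le\mathcal I(p)$. One of $\zeta,p$ is at most $1/(m+1)$, so $C\le h(1/(m+1))$.

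The word $X_2^n$ labels a path from $U$ in the token-bucket graph. Suppose it has $N$ pulses and $L$ overflows, and the transmitter sent $N_0$ zeros. Then $L\ge n-mN$ and $mN\le U+n-N_0$, so $L\ge N_0-U$.

By (1) and nonnegativity of relative entropy,
$$H(X_2^n)+EL\ln z\le n\ln\lambda(z)+O(1).$$
Fano's inequality now gives $C\le\ln\lambda(z)-\zeta\ln z$.

## Appendix D

Let $Q_x$ be the output law for input $x$. The function
$$-p\,\mathcal I''(p)=\sum_y\frac{(Q_1(y)-Q_0(y))^2}{Q_1(y)+Q_0(y)(1-p)/p}$$
is nondecreasing. Fix $p_0$, and put $f=\mathcal I-c\ell$ with $c=\mathcal I(p_0)/\ell(p_0)$. Then $pf''(p)$ is nonincreasing, and $f(0)=f(p_0)=f(1)=0$.

Suppose that $f(q)<0$ for some $q>p_0$. By the mean value theorem, $f'$ takes a zero, a negative and a positive value, in that order. Then $f''$ takes a negative value before a positive one, which is impossible. This proves the first claim. Exchanging the inputs proves the second.

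## Appendix E

States below $m$ move up with probability one, so the stationary law of $\mathcal M_1$ satisfies $\sigma_1\le\dots\le\sigma_{m-1}$. Also $\sigma_U=\lambda\omega$. Hence some $s\in[m-1:U-1]$ has $\sigma_s\ge(1-\lambda\omega)/U$.

The mean number of overflows between visits to $s$ is $\omega/\sigma_s$. Let $\Gamma$ be the set of first-return paths at $s$ that visit $U$ and have no overflow. Insert $j$ overflows at the first visit to $U$. By (1),
$$\frac\omega{\sigma_s}\ge\sum_{j\ge1}j\lambda^{-j}\sum_{\gamma\in\Gamma}\lambda^{-|\gamma|}\ge\frac1{(\lambda-1)^2}\sum_{\gamma\in\Gamma}\lambda_\infty^{-|\gamma|}. \tag{13}$$

Consider the mean-zero random walk with steps $+1$ and $-(m-1)$, taken with probabilities $1-1/m$ and $1/m$. It follows a closed path $\gamma$ with probability $\lambda_\infty^{-|\gamma|}$. Started at $s$, it traces a member of $\Gamma$ if the following happen in order.

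1. It reaches $U$ while staying above $s$. It first climbs $\min\{m-1,U-s\}$ steps directly with probability at least $1/e$. Optional stopping then shows that this whole stage has probability at least $(m-1)/(eU)$.
2. It steps down, with probability $1/m$.
3. From $U-m+1$, it enters $[1:s]$ before reaching $U+1$. It cannot jump over $[1:s]$, since $s\ge m-1$. Optional stopping gives probability at least $m/U$.
4. It climbs directly to $s$. This takes at most $m-2$ steps, so it has probability at least $1/e$.

The last sum in (13) is therefore at least $(m-1)/(e^2U^2)$. Rearranging proves the lemma.

## Appendix F

*A formula for $P_n$.* For $0<\phi\le4/U$, define
$$\xi=\Big(\frac{\sin(m-1)\phi}{\sin\phi}\Big)^{1/m},\qquad y(\phi)=\xi\,\frac{\sin m\phi}{\sin(m-1)\phi},\qquad g_j=\frac{\sin(m-1-j)\phi}{\sin(m-1)\phi},$$
and $g(x)=\sum_{j=0}^{m-2}g_jx^j$. We have $m\phi\to0$, $\ln\xi=(1+o(1))\alpha$ and $y(0+)=\lambda_\infty$. All estimates below are uniform in $\phi$. Comparing coefficients gives
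$$\sum_{n\ge0}P_n(y(\phi))\,\xi^{-n}x^n=\frac1{1-(y/\xi)x+\xi^{-m}x^m}=\frac1{(1-2x\cos\phi+x^2)\,g(x)}. \tag{14}$$

We control $1/g$ by the Eneström–Kakeya device. For $1\le k<m$ and $m\phi\le1$,
$$\frac{\sin(k-1)\phi}{\sin k\phi}=\cos\phi-\frac{\sin\phi\cos k\phi}{\sin k\phi}\le1-\frac1{2m}.$$
Hence
$$\Big(1-\big(1-\tfrac1{2m}\big)x\Big)g(x)=1-c(x),$$
where $c$ has nonnegative coefficients and degree below $m$. Concavity of the sine gives $g(1)\ge m/2$, so $c(1)\le3/4$. Expanding $1/(1-c)$ as a geometric series shows that $1/g(x)=\sum_jv_jx^j$, with
$$\sum_{j>n}|v_j|\le8(3/4)^{n/m}.$$

By (14),
$$\xi^{-n}P_n\sin\phi=\sum_{j\le n}v_j\sin(n+1-j)\phi.$$
Extending the sum to all $j$ changes it by $O(\phi m(3/4)^{n/m})$, since $|\sin u|\le|u|$. The full sum is $\sin\Theta_n/|g(e^{i\phi})|$, where
$$\Theta_n(\phi)=(n+1)\phi+\arg g(e^{i\phi}).$$
Since $|g(e^{i\phi})|\le m$ and $U\ge m^{5/4}$, we obtain, for $U-2m-1\le n\le U$,
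$$P_n(y(\phi))=\kappa\,\xi^n\big[\sin\Theta_n+o(\phi)\big], \tag{15}$$
where $\kappa>0$ does not depend on $n$.

Each term $g_je^{ij\phi}$ has real part at least $g_j/2$, and its $\phi$-derivative is $O(mg_j)$. Thus $\Theta_n(0+)=0$ and $\Theta_n'=U+O(m)$.

Next, let $f(u)=u^2\cot u\phi-u/\phi$. Then $f'(u)=-u^2\phi(1+O(u^2\phi^2))$ for $u\le m$, and $f(1)=O(\phi)$. Therefore
$$\frac{d\ln y}{d\phi}=\frac{f(m)-f(m-1)-f(1)}m=-(1+o(1))\,m\phi. \tag{16}$$

*The eigenvalue.* By (15) and $\Theta_{U-1}=\Theta_U-\phi$, the polynomial $P_U-zP_{U-1}$ at $y(\phi)$ is a positive multiple of
$$(1-t+o(1))\,\alpha\sin\Theta_U+\phi\,(\cos\Theta_U+o(1)).$$
As $\alpha U\to\infty$, this is positive for $0<\Theta_U\le\pi/2$, and it is negative at $\Theta_U=\pi$. Its first positive zero $\phi_t$ therefore satisfies
$$\Theta_U(\phi_t)=\pi-\frac{(1+o(1))\phi_t}{(1-t)\alpha},\qquad\phi_t=\frac\pi U+O\Big(\frac m{U^2}\Big). \tag{17}$$
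By Lemma 1, $\lambda(z)<y(0+)$ for large $m$. Since $y$ decreases and $\lambda(z)$ is the largest real root, $\lambda(z)=y(\phi_t)$. In particular, $\ln\lambda(z)=(1+o(1))\alpha$.

Subtracting (17) from the same relation at $t=0$ gives
$$\phi_0-\phi_t=\frac\pi{\alpha U^2}\Big(\frac t{1-t}+o(1)\Big).$$
With (16), this proves the first part of (6). The functions $t\mapsto(m/(\alpha\beta))\ln(\lambda(e^{t\alpha})/\lambda)$ are convex and converge to $t/(1-t)$. Their derivatives therefore converge too, which is the second part.

*The remaining estimates.* Let $n=U-2m-1$, and choose $\phi$ with $\Theta_n(\phi)=\pi+\phi$. Then $\phi=\pi/U+O(m/U^2)$. By (15), $P_n(y(\phi))<0$, so $\rho_n>y(\phi)$. Now (16) and (17) give (7).

Finally, at $\phi=\phi_t$ and for $\alpha(U-s)\le K$, (17) gives
$$\sin\Theta_s=(1+o(1))\,\phi\Big(U-s+\frac1{(1-t)\alpha}\Big),\qquad\sin\Theta_{s-1}-\sin\Theta_s=(1+o(1))\phi.$$
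By (15),
$$\frac{\xi P_{s-1}}{P_s}=1+\frac{(1+o(1))\alpha}{x+1/(1-t)}.$$
Since $p_z(1|s)=1-P_s/(\lambda(z)P_{s-1})$ and $\xi/\lambda(z)=1+o(\alpha)$, (8) follows.

## Appendix G

If $\tau<T$, then either the excursion has length $\Lambda<T$, or it visits $[1:2m]$ and has a tail shorter than $T$.

*Short excursions.* By (1) and recurrence, the sum of $\lambda(z)^{-\Lambda}$ over all excursions is $1-z/\lambda(z)$. Fix $t'\in(t,1)$ and put $z'=e^{t'\alpha}$. Applying this identity to both $z$ and $z'$ gives
$$E\Big[\Big(\frac{\lambda(z)}{\lambda(z')}\Big)^{\Lambda}\Big]=\frac{1-z'/\lambda(z')}{1-z/\lambda(z)}\longrightarrow\frac{1-t'}{1-t}.$$
By (6), $T\ln(\lambda(z')/\lambda(z))=O(1/\ln^2m)$. Hence $\limsup P(\Lambda<T)\le(1-t')/(1-t)$. Letting $t'\to1$ shows that $P(\Lambda<T)\to0$.

*Fast crossings.* Condition on a visit to $[1:2m]$. The last such visit is at $2m$. After it, the path crosses the strip $[2m+1:U-1]$ from bottom to top, spending $\tau$ slots there.

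The strip is a copy of $A_n$ with $n=U-2m-1$. By (1), each crossing has conditional probability proportional to $\lambda(z)^{-\tau}$. By Lemma 1, the sum of $y^{-\tau}$ over all crossings is $1/P_n(y)$. Thus
$$E[e^{-\tau/T}\mid\text{visit}]=\frac{P_n(\lambda(z))}{P_n(\lambda(z)e^{1/T})}.$$

Every root of $P_n$ has real part at most $\rho_n<\lambda(z)$, so each contributes a factor of modulus at most one to this ratio. Keeping only the root $\rho_n$ and using (7), the ratio is at most
$$\frac{\lambda(z)-\rho_n}{\lambda(z)e^{1/T}-\rho_n}\le T\ln\frac{\lambda(z)}{\rho_n}=O\Big(\frac1{\ln m}\Big).$$
Markov's inequality gives $P(\tau<T\mid\text{visit})\to0$.

## Appendix H

An overflow slot is never critical. Suppose that slot $i$ is not an overflow and leads to state $j$. Losing its energy unit leaves the battery at $j-1$. The two trajectories then differ by one until the word fails or the next overflow merges them.

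So the slot is noncritical exactly when the subsequent labels, through the next overflow, form a first-passage path from $j-1$ to $U$. Under $\mathcal M_1$ started at $j-1$, these label sequences have total probability one. By (1), from $j$ they have total probability $r_{j-1}/r_j$.

Non-overflow moves into $j$ have frequency $\sigma_j-\omega\mathbf 1\{j=U\}$. The first claim now follows from the ergodic theorem.

After the first overflow, the trajectories from levels $s$ and $U$ coincide. The status of any slot is settled by the next overflow. Hence the two counts agree on all slots between the first and last overflows in $[1:n]$. Any $U+1$ consecutive slots contain an overflow with conditional probability bounded away from zero. So the expected number of remaining slots is $O(1)$, which proves the second claim.

## References

[1] A. H. Abdollahi Bafghi, M. Mirmohseni, and M. R. Aref, "Achievable rates for binary two-hop channel with energy harvesting relay and finite battery," arXiv:2101.00109, 2021.

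[2] A. H. Abdollahi Bafghi, M. Mirmohseni, and M. R. Aref, "Joint transfer of energy and information in a two-hop relay channel," arXiv:1704.04149, 2017.

[3] K. Tutuncuoglu, O. Ozel, A. Yener, and S. Ulukus, "The binary energy harvesting channel with a unit-sized battery," arXiv:1408.6504, 2014.

[4] E. Shemuel, O. Sabag, and H. H. Permuter, "Capacity of the binary energy harvesting channel," arXiv:2502.07566, 2025.

[5] W. Mao and B. Hassibi, "Capacity analysis of discrete energy harvesting channels," arXiv:1606.08973, 2016.

[6] P. Shah and A. Karandikar, "Information utility of token bucket regulator," *Electronics Letters*, vol. 39, 2003.

[7] V. Jog and V. Anantharam, "A geometric analysis of the AWGN channel with a $(\sigma,\rho)$-power constraint," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[8] P. Popovski, A. M. Fouladgar, and O. Simeone, "Interactive joint transfer of energy and information," *IEEE Trans. Commun.*, vol. 61, 2013.

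[9] A. M. Fouladgar and O. Simeone, "On the transfer of information and energy in multi-user systems," arXiv:1210.6423, 2012.

[10] W. Parry, "Intrinsic Markov chains," *Trans. Amer. Math. Soc.*, vol. 112, 1964.

[11] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[12] G. Kramer, "Information networks with in-block memory," arXiv:1206.5389, 2012.

[13] J. J. Birch, "Approximations for the entropy for functions of Markov chains," *Ann. Math. Statist.*, vol. 33, 1962.

[14] E. E. Majani and H. Rumsey, "Two results on binary-input discrete memoryless channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 1991.

[15] G. Han and B. Marcus, "Asymptotics of input-constrained binary symmetric channel capacity," arXiv:0803.3360, 2008.
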